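\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bU}{\mathbb U}
\newcommand{\cC}{\mathcal C}
\newcommand{\ff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\kmaj}{\kappa_{\mathrm{maj}}}
\newcommand{\kdic}{\kappa_{\mathrm{dict}}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
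\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[The probability of the CJP for neutral voting rules]{On the probability of the Condorcet Jury Property for arbitrary neutral voting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Romaniega showed that, when the competences of independent voters are drawn from a centered product prior, majority rule almost surely fails to become infallible as the jury grows. We study all neutral rules that see only the votes, and we obtain bounds for finite juries. For a product prior with means $\frac12+b_i$, every sequence of such rules fails almost surely if and only if $\sum b_i^2<\infty$ and no marginal has an atom at $0$ or $1$. The condition on atoms can be dropped for rules in which the influence of each voter tends to zero. When all $b_i=0$, we bound the prior probability that a rule has error at most $\ep$, uniformly in the rule and in the number of voters. As $\ep\to0$, the best such probability has the same limit as for rules that consult a single voter. For identical, nondegenerate, centered marginals we find the optimal exponent in a bound by a power of $\ep$, and we show that majority is asymptotically optimal at every level $\ep<\frac12$ among rules whose largest influence tends to zero. Apart from this last result, the upper bounds also hold for a class of priors on dependent voters, in which competence may depend on the earlier votes.
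\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The Condorcet Jury Theorem and its prior probability}
A jury has to choose between two options, one of which is correct. Write $X_i=1$ if the $i$-th voter is right and $X_i=-1$ otherwise, and call $p_i=\bP(X_i=1)$ the competence of that voter. The Condorcet Jury Theorem states that independent voters with a common competence above $1/2$ satisfy
\begin{equation}\label{eq:CJP}
\bP(X_1+\dots+X_n>0)\longrightarrow1\qquad(n\to\infty,\ n\text{ odd}).
\end{equation}
The conclusion \eqref{eq:CJP} is called the Condorcet Jury Property (CJP). Berend and Paroush \cite{BP98} characterized the set $\cC_I\subset[0,1]^\bN$ of competence sequences for which it holds with independent voters. Dependent juries were studied by Peleg and Zamir \cite{PZ12}.

Since competences are rarely known, Romaniega \cite{Rom21} placed a prior $\mu=\prod_i\nu_i$ on them and asked for $\mu(\cC_I)$. He calls $\mu$ \emph{centered} if there is a law $\nu_0$ of mean $1/2$ with $\nu_i\ll\nu_0$ and $\sum_i d(\nu_i,\nu_0)<\infty$, where $d$ is a distance or divergence that dominates a multiple of the squared Hellinger distance. His main result \cite[Theorem 3.3]{Rom21} is
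\begin{equation}\label{eq:source}
\mu\text{ centered}\quad\Longrightarrow\quad\mu(\cC_I)=0.
\end{equation}
The proof rests on the criterion of \cite{BP98}, which is specific to majority rule and to independent voters.

\subsection{Other voting rules}
A rule that receives information on individual competence can do much better. Examples are the optimal weights of Nitzan and Paroush \cite{NP82}, the noisy weights of \cite[Theorem 4.3]{Rom21}, and recent schemes based on abstention \cite{Kar26} or peer assessment \cite{Man26}. Here we consider rules that may be designed with knowledge of the prior, but that see only the votes and treat the two options alike. They include weighted majorities, electoral colleges and dictatorships.

For such rules the closest results come from the analysis of Boolean functions. In our language they concern two particular laws of competence.
\begin{itemize}
\item Let $p_i=(1\pm\rho)/2$ with equal probabilities. Mossel, O'Donnell, Regev, Steif and Sudakov \cite{MORSS06} used Borell's reverse hypercontractive inequality \cite{Bor82} to show, in an equivalent form about moments, that the best prior probability of an error at most $\ep$ decays with exponent $\rho^{-2}-1$.
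\item Let $p_i$ have law $\beta(\delta_0+\delta_1)+(1-2\beta)\delta_{1/2}$. Drawing the competences then amounts to a random restriction. The ``It Ain't Over Till It's Over'' theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10} gives the corresponding exponent for rules with small influences; see also \cite{EWW23}.
\end{itemize}
In addition, for monotone rules and error exactly zero, the optimality of a dictator is the biased Erd\H os--Ko--Rado theorem \cite{FFFLO86}.

\subsection{Motivation and main results}
Statement \eqref{eq:source} does not say whether another rule would succeed, and it gives no estimate for a jury of a given size. The choice of a prior for dependent voters is also left open in \cite[Section 5]{Rom21}. We address these three points. Let $\frac12+b_i$ be the mean of $\nu_i$.
\begin{enumerate}[(1)]
\item If $\sum b_i^2<\infty$, the CJP fails almost surely for all neutral rules in which each voter's influence tends to zero. If moreover no $\nu_i$ charges $\{0,1\}$, it fails for all neutral rules (Theorem \ref{th:as}). This contains \eqref{eq:source}, and for product priors the conditions are necessary (Corollary \ref{cor:iff}).
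\item Our main theorem is an explicit bound on the prior probability of an error at most $\ep$, valid for every neutral rule and every number of voters (Theorem \ref{th:uniform}). For product priors with all $b_i=0$ it is sharp as $\ep\to0$.
\item For identical, nonconstant marginals of mean $1/2$, the optimal exponent of $\ep$ is given by a formula involving only that marginal (Theorem \ref{th:exponent}). It can be smaller than the exponent that the variance suggests in the two cases above.
\item For independent voters with a nondegenerate centered prior, and rules whose largest influence tends to zero, we find the exact asymptotic optimum for each $\ep<1/2$ (Theorem \ref{th:small}).
\end{enumerate}
The upper bounds in (1)--(3) hold for the priors on dependent voters of Definition \ref{def:prior}.

The proofs of (2) and (3) follow the strategy of \cite{Bor82,MORSS06}: prove a reverse hypercontractive inequality for one voter and iterate it. Such inequalities have been developed for general spaces in \cite{MOS13} and for the erasure channel in \cite{NW17}. What we add are one-voter inequalities for an arbitrary centered law, precise enough to give the exact limit and the exact exponent. Result (4) is deduced from the invariance principle of \cite{MOO10} and Gaussian isoperimetry.

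\subsection{Organization of the paper}
Section \ref{sec:notation} fixes the notation. Section \ref{sec:apriori} contains the almost sure result and the uniform bound, Section \ref{sec:rates} the optimal rates, and Section \ref{sec:conclusion} some final comments. The four theorems are proved in Appendices \ref{ap:as}--\ref{ap:small}.

\section{Notation and some definitions}\label{sec:notation}
Let $\bU$ be the law of independent fair signs on $\Omega=\{-1,1\}^\bN$. A \emph{rule} is a function $f:\Omega\to\{-1,1\}$ that depends on finitely many coordinates and is \emph{neutral}, that is, $f(-x)=-f(x)$. All rules in this paper are neutral, so $\bU(f=-1)=1/2$. Monotonicity is not assumed. For odd $n$ we put $\Maj_n(x)=\sign(x_1+\dots+x_n)$. A \emph{procedure} is a sequence $\ff=(f_k)$ of rules, and the majority procedure is $(\Maj_{2k-1})$.

The \emph{influence} $\Inf_i(f)$ is the $\bU$-probability that reversing $x_i$ changes $f$. In terms of the expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$, Parseval's identity gives
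\begin{equation}\label{eq:inf}
\Inf_i(f)=\sum_{S\ni i}\hat f(S)^2 .
\end{equation}

A \emph{profile} is a sequence $p=(p_i)$ of functions $p_i:\{-1,1\}^{i-1}\to[0,1]$. It defines a law $\bP_p$ on $\Omega$ by
\[
\bP_p(X_i=1\mid X_1,\dots,X_{i-1})=p_i(X_1,\dots,X_{i-1}).
\]
Every joint law of the votes arises in this way, and constant functions $p_i$ give independent voters. The \emph{error} of a rule, and the set of profiles on which a procedure has the CJP, are
\[
e_f(p)\coloneqq\bP_p(f=-1),\qquad \cC_\ff\coloneqq\{p: e_{f_k}(p)\to0\}.
\]
We write $\delta_t$ for a point mass, $\lambda$ for Lebesgue measure on $[0,1]$, and $\Phi$ for the standard normal distribution function.

\section{On the a priori applicability of the CJP for arbitrary rules}\label{sec:apriori}

\subsection{Preliminary example}\label{sec:example}
Consider independent voters with $\mu=\prod_i\lambda$. Let $f$ be any rule and let $A=\{e_f\le\ep\}$. If $p'$ is an independent copy of $p$, the signs $X_i=\sign(p_i-p_i')$ have conditional law $\bP_p$ given $p$. Say that $p$ loses to $p'$ if $f(X)=-1$. By neutrality, almost surely exactly one of the two loses to the other. Hence
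\[
\tfrac12\mu(A)^2=(\mu\times\mu)(p\in A,\ p'\in A,\ p\text{ loses to }p')\le\int_Ae_f\,d\mu\le\ep\,\mu(A),
\]
and so $\mu(e_f\le\ep)\le2\ep$. This is Landau's count of scores in a tournament \cite{Lan53}. The dictator $f(x)=x_1$ achieves probability $\ep$. Thus no rule, on any number of voters, is more than twice as likely as one voter to reach a prescribed error. This argument is special to $\lambda$, and we now look for a general version.

\subsection{The CJP and measures on the space of profiles}
\begin{definition}\label{def:prior}
Let $\nu_1,\nu_2,\dots$ be probability measures on $[0,1]$. A probability measure $\mu$ on profiles is a \emph{sequential prior} with marginals $(\nu_i)$ if the random functions $p_1,p_2,\dots$ are independent and $p_i(x)$ has law $\nu_i$ for every $x\in\{-1,1\}^{i-1}$. Its \emph{biases} are $b_i\coloneqq\int t\,d\nu_i(t)-\frac12$.
\end{definition}

\begin{example}
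The joint law of the values of one function $p_i$ is unrestricted. If these values coincide, we get the \emph{product prior} $\prod_i\nu_i$ on independent voters. If $p_i(x)$ depends only on $x_{i-1}$, the votes form a Markov chain with random transitions. If all values are drawn independently from $\lambda$, the prior has full support among all joint laws of the votes.
\end{example}

\begin{theorem}\label{th:as}
Let $\mu$ be a sequential prior with $\sum_ib_i^2<\infty$, and let $\ff$ be a procedure. Then $\mu(\cC_\ff)=0$ in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item $\Inf_i(f_k)\to0$ as $k\to\infty$, for every fixed $i$;
\item $\nu_i(\{0,1\})=0$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a centered measure in the sense of \cite{Rom21},
\[
b_i^2\le\sup_B|\nu_i(B)-\nu_0(B)|^2\le2\bigl(1-H(\nu_i,\nu_0)\bigr),
\]
where $H$ is the Hellinger integral. The right side is summable by the definition of a centered measure. The influences of $\Maj_n$ tend to zero, so (a) contains \eqref{eq:source}. In Theorem \ref{th:as} the $\nu_i$ need not be close to any fixed law, and they may be mutually singular. The extensions in \cite[Appendix B]{Rom21} cover, for majority only, some priors with $\sum b_i^2=\infty$. These are not covered here, and by Proposition \ref{prop:bias} other procedures succeed for them.
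\end{remark}

\subsection{A bound for every rule and every number of voters}
Theorem \ref{th:as} only excludes convergence of the error along a fixed procedure. It does not exclude that, for each $\ep$, some rule reaches error $\ep$ with sizeable prior probability. We therefore define, for $0<\ep<1$,
\[
\Psi_\mu(\ep)\coloneqq\sup_f\mu(e_f\le\ep),\qquad
D(\ep)\coloneqq\sup_i\max\{\nu_i([0,\ep]),\ \nu_i([1-\ep,1])\}.
\]
The first supremum is over all rules on any number of voters. For a product prior, $D(\ep)$ is the same supremum restricted to the rules $\pm x_i$, so $\Psi_\mu\ge D$. By Fatou's lemma, $\mu(\cC_\ff)\le\Psi_\mu(0+)$ for every procedure.

\begin{theorem}\label{th:uniform}
Let $\mu$ be a sequential prior, let $0<\eta<\frac12$ and $0<\beta\le\frac12$, and put $R=2\eta+\log_2(1/\beta)$.
\begin{enumerate}[\upshape(a)]
\item Suppose that all $b_i=0$. If $\beta\ge\min\{D(\eta),\frac12\}$, then for every $\ep\in(0,1)$
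\begin{equation}\label{eq:main}
\Psi_\mu(\ep)\le\beta\bigl(1+\ep^{2\eta/R}\bigr)^R .
\end{equation}
Consequently $\Psi_\mu(0+)\le D(0+)$, with equality for the product prior.
\item For arbitrary biases, if $\eta\le\frac14$ and $D(\eta)\le\beta\le\frac14$, then for every $\ep\in(0,1)$
\[
\Psi_\mu(\ep)\le\exp\Bigl(16\sum_ib_i^2\Bigr)\,\beta^{1/2}\bigl(1+\ep^{2\eta/R}\bigr)^{R/2}.
\]
Consequently $\Psi_\mu(0+)=0$ whenever $\sum_ib_i^2<\infty$ and $D(0+)=0$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\mu=\prod_i\nu$, where $\nu$ has mean $1/2$ and may have atoms. Part (a) gives
\[
\max_\ff\mu(\cC_\ff)=\Psi_\mu(0+)=\max\{\nu(\{0\}),\nu(\{1\})\}.
\]
If $\nu(\{1\})>0$, a positive proportion of the voters is infallible, as in the Miracle of Aggregation. Even so, no procedure has the CJP with higher probability than the better of following and contradicting the first voter.
\end{example}

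\subsection{The case $\sum b_i^2=\infty$}
The condition on the biases is that of Kakutani's dichotomy \cite{Kak48}, applied to the votes rather than to the competences. Indeed, independence of the functions $p_i$ shows that $\pi\coloneqq\int\bP_p\,d\mu(p)$ satisfies
\begin{equation}\label{eq:pi}
\pi(X_1=x_1,\dots,X_n=x_n)=\prod_{i=1}^n\bigl(\tfrac12+b_ix_i\bigr).
\end{equation}
The usual linear test shows that the condition cannot be weakened.

\begin{proposition}\label{prop:bias}
If $\mu$ is a sequential prior with $\sum_ib_i^2=\infty$, there is a procedure with $\mu(\cC_\ff)=1$ and $\Inf_i(f_k)\to0$ for every $i$.
\end{proposition}
\begin{proof}
Choose a finite set $I_k\subset\{k,k+1,\dots\}$ with $B_k\coloneqq\sum_{i\in I_k}b_i^2\ge2^k$. Let $f_k$ be the sign of $\sum_{i\in I_k}b_ix_i$, with ties broken by the first voter of $I_k$. Then $\Inf_i(f_k)=0$ for $k>i$. Under $\pi$ the sum has mean $2B_k$ and variance at most $B_k$, so $\int e_{f_k}d\mu\le1/(4B_k)$ by Chebyshev's inequality. Hence $\sum_ke_{f_k}<\infty$ almost surely.
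\end{proof}

\begin{corollary}\label{cor:iff}
Let $\mu=\prod_i\nu_i$ be any product prior.
\begin{enumerate}[\upshape(a)]
\item $\mu(\cC_\ff)=0$ for every procedure in which each voter's influence tends to zero if and only if $\sum b_i^2<\infty$.
\item $\mu(\cC_\ff)=0$ for every procedure if and only if $\sum b_i^2<\infty$ and $\nu_i(\{0,1\})=0$ for all $i$.
\item $\Psi_\mu(0+)=0$ if and only if $\sum b_i^2<\infty$ and $D(0+)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorems \ref{th:as} and \ref{th:uniform}. Necessity follows from Proposition \ref{prop:bias} and from the rules $\pm x_i$.
\end{proof}

\section{The optimal rates for identical centered marginals}\label{sec:rates}
Throughout this section $\nu\ne\delta_{1/2}$ is a law on $[0,1]$ with mean $1/2$. Put
\[
\rho\coloneqq\Bigl(\int(2t-1)^2d\nu(t)\Bigr)^{1/2},\qquad\kappa_0\coloneqq\rho^{-2}-1,\qquad
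M(\theta,a)\coloneqq\int\bigl(te^{-a}+(1-t)e^{a}\bigr)^{-\theta}d\nu(t),
\]
and, with the convention $0^0=1$,
\begin{align*}
\kmaj&\coloneqq\sup\{\theta\ge0: M(\theta,a)\le1\text{ for all }a\in\bR\},\\
\kdic&\coloneqq\sup\Bigl\{\theta\ge0:\int\bigl(t(1-t)\bigr)^{-\theta}d\nu(t)<\infty\Bigr\},\qquad
\kappa\coloneqq\min\{\kmaj,\kdic\}.
\end{align*}

\begin{theorem}\label{th:exponent}
Let $\nu\neq\delta_{1/2}$ have mean $1/2$.
\begin{enumerate}[\upshape(a)]
\item For $0<\theta<\kappa$ there is $C=C(\nu,\theta)$ such that $\Psi_\mu(\ep)\le C\ep^\theta$ for every $\ep\in(0,1)$ and every sequential prior with all marginals equal to $\nu$.
\item For the product prior $\mu=\prod_i\nu$,
\[
\liminf_{\ep\to0}\frac{\log\Psi_\mu(\ep)}{\log\ep}=\kappa .
\]
This remains true if the supremum defining $\Psi_\mu$ is restricted to the rules $\pm\Maj_n$, $n=1,3,5,\dots$ If $\kmaj\le\kdic$, the lower limit is a limit.
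\item $\kappa>0$ if and only if $\kdic>0$.
\end{enumerate}
\end{theorem}

Taylor expansion at $a=0$ gives
\begin{equation}\label{eq:taylor}
M(\theta,a)=1+\frac{\theta\rho^2(\theta-\kappa_0)}2\,a^2+\frac{\theta(\theta+1)(\theta+2)}6\,a^3\!\int(2t-1)^3d\nu+O(a^4),
\end{equation}
so $\kmaj\le\kappa_0$. The following examples show three different behaviours.

\begin{example}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\nu$ be uniform on the two points $(1\pm\rho)/2$, with $\rho<1$. Borell's inequality \eqref{eq:borell} gives $\kappa=\kappa_0$, the exponent of \cite{MORSS06}.
\item Let $\nu$ be the $\mathrm{Beta}(\alpha,\alpha)$ law, so that $\kappa_0=2\alpha$. The substitution $t'=te^{-a}/(te^{-a}+(1-t)e^a)$ gives $M(2\alpha,a)=1$ for all $a$. Hence $\kmaj=2\alpha$, while $\kappa=\kdic=\alpha$. A single voter attains the exponent.
\item Let $\nu$ have compact support in $(0,1)$ and $\int(2t-1)^3d\nu\ne0$. By \eqref{eq:taylor}, $M(\kappa_0,a)>1$ for some $a$, so $\kappa=\kmaj<\kappa_0$. The proof of the theorem shows that the exponent is attained by committees of size proportional to $\log(1/\ep)$.
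\end{enumerate}
\end{example}

When every voter has little influence, we can determine the optimal probability itself.

\begin{theorem}\label{th:small}
Let $\nu$ have mean $1/2$ and $0<\rho<1$. Let the voters be independent, with a prior $\mu\ll\prod_i\nu$ on $[0,1]^\bN$. If $\ff$ is a procedure with $\max_i\Inf_i(f_k)\to0$, then for every $0<\ep<1/2$
\begin{equation}\label{eq:small}
\limsup_{k\to\infty}\mu(e_{f_k}\le\ep)\le\Phi\bigl(\sqrt{\kappa_0}\,\Phi^{-1}(\ep)\bigr).
\end{equation}
For the majority procedure the limit exists and equals the right side.
\end{theorem}

\begin{remark}
By Kakutani's theorem, a centered measure is absolutely continuous with respect to $\prod_i\nu_0$ \cite[Appendix A]{Rom21}. Theorem \ref{th:small} thus applies to all centered measures with $\nu_0\ne\delta_{1/2}$ and $\nu_0\ne\frac12(\delta_0+\delta_1)$. The right side of \eqref{eq:small} is $\ep^{\kappa_0+o(1)}$. For random restrictions this exponent is due to \cite{MOO10}, where neutrality is not assumed. Neutrality is what allows the exact value. For $\nu=\lambda$ and $\ep=0.01$ that value is about $0.0005$, against $0.01$ for a single voter.
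\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
Under a product prior without atoms at $0$ and $1$, there are only two possibilities. If the biases are square summable, every neutral procedure that sees only the votes fails almost surely. Otherwise a weighted majority procedure, possibly with negative weights, succeeds almost surely. In the first case, additional information such as the weights of \cite[Section 4]{Rom21} is therefore indispensable.

Our treatment of dependent voters has two restrictions: the functions $p_i$ are independent under the prior, and the law of $p_i(x)$ does not depend on $x$. The sampled jury may be strongly dependent, but the prior does not favour imitation on average. Theorem \ref{th:small} is proved only for independent voters. Finally, we have not determined $\Psi_\mu(\ep)$ for fixed $\ep$. For the uniform product prior, Section \ref{sec:example} places it between $\ep$ and $2\ep$, and we do not know whether it equals $\ep$ for $\ep<1/2$.

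\appendix
\section{Proof of Theorem \ref{th:as}}\label{ap:as}
By \eqref{eq:pi}, the density of $\pi$ with respect to $\bU$ on the first $n$ votes is $\prod_{i\le n}(1+2b_ix_i)$. These densities form a $\bU$-martingale whose second moments $\prod_{i\le n}(1+4b_i^2)$ are bounded. Hence $\pi\ll\bU$.

(a) The argument is an instance of R\'enyi mixing \cite{Ren58}. Neutrality gives $\hat f_k(\emptyset)=0$, and \eqref{eq:inf} gives $\hat f_k(S)\to0$ for every finite $S\ne\emptyset$. Functions of finitely many coordinates are dense in $L^1(\bU)$ and $|f_k|=1$, so $\int f_k\varphi\,d\bU\to0$ for all $\varphi\in L^1(\bU)$. The measure $\int_{\cC_\ff}\bP_p\,d\mu(p)$ is at most $\pi$, so it has a density $\varphi$ with respect to $\bU$. For this $\varphi$, dominated convergence gives
\[
\int f_k\varphi\,d\bU=\int_{\cC_\ff}(1-2e_{f_k})\,d\mu\longrightarrow\mu(\cC_\ff).
\]
Thus $\mu(\cC_\ff)=0$.

(b) We may regard $\mu$ as a measure on the profiles with all values in $(0,1)$. Let $p,p'$ be two such profiles with $p_i=p_i'$ for $i>m$. The laws $\bP_p$ and $\bP_{p'}$ charge every string of $m$ initial votes, and they agree conditionally on that string. Each is therefore at most a constant times the other, and $p\in\cC_\ff$ if and only if $p'\in\cC_\ff$. So $\cC_\ff$ is a tail event of the independent sequence $(p_i)$, and it has probability $0$ or $1$.

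Suppose the probability is $1$. Then $\pi(f_k=-1)\to0$. Since $|b_i|<1/2$ for all $i$, the densities of $\bU$ with respect to $\pi$ on the first $n$ votes exist, and their second moments $\prod_{i\le n}(1-4b_i^2)^{-1}$ are bounded. By the Cauchy--Schwarz inequality, $\bU(f_k=-1)\to0$. This contradicts neutrality. \qed

\section{Proof of Theorem \ref{th:uniform}}\label{ap:uniform}

\subsection{From one voter to many}
The first lemma is the standard tensorization of reverse hypercontractivity \cite{Bor82,MORSS06}, arranged so that competence may depend on the earlier votes.

\begin{lemma}\label{lem:tensor}
Let $\mu$ be a sequential prior, $\theta>0$, $s\ge-\theta$ and $s\ne0$. Suppose that for all $i$ and all $u,v>0$
\begin{equation}\label{eq:two}
\int\bigl(tu+(1-t)v\bigr)^{-\theta}d\nu_i(t)\le K_i\Bigl(\frac{u^s+v^s}2\Bigr)^{-\theta/s}.
\end{equation}
Then every $g:\{-1,1\}^n\to(0,\infty)$ satisfies
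\[
\int(\bE_p\,g)^{-\theta}\,d\mu(p)\le K_1\cdots K_n\Bigl(\int g^s\,d\bU\Bigr)^{-\theta/s}.
\]
\end{lemma}
\begin{proof}
Let $J(A,B)=\bigl(\frac12A^{-s/\theta}+\frac12B^{-s/\theta}\bigr)^{-\theta/s}$. This is a power mean of order $-s/\theta\le1$, so it is increasing, homogeneous of degree one and concave on $(0,\infty)^2$. The right side of \eqref{eq:two} is $K_iJ(u^{-\theta},v^{-\theta})$.

For strings $x$ of length $n$ put $h_x=g(x)$, and for strings of length $j<n$ put
\[
h_x=p_{j+1}(x)\,h_{(x,1)}+\bigl(1-p_{j+1}(x)\bigr)h_{(x,-1)} .
\]
Then $h_\emptyset=\bE_p\,g$. The pair $(h_{(x,1)},h_{(x,-1)})$ is a function of $p_{j+2},\dots,p_n$, so it is independent of $p_{j+1}(x)$, which has law $\nu_{j+1}$. Write $A_x=\int h_x^{-\theta}d\mu$. By \eqref{eq:two} and Jensen's inequality,
\[
A_x\le K_{j+1}\int J\bigl(h_{(x,1)}^{-\theta},h_{(x,-1)}^{-\theta}\bigr)d\mu\le K_{j+1}J\bigl(A_{(x,1)},A_{(x,-1)}\bigr).
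\]
Iterating, $A_\emptyset$ is at most $K_1\cdots K_n$ times the power mean of order $-s/\theta$ of the $2^n$ numbers $g(x)^{-\theta}$. This is the claim.
\end{proof}

\subsection{The inequality for one voter}
We use the one-dimensional case of Borell's inequality \cite{Bor82}; see also \cite{MORSS06}. If $\theta>0$, $0<s<1$, $0\le\eta\le\frac12$ and $(1-2\eta)^2\le(1-s)/(1+\theta)$, then for $u,v>0$
\begin{equation}\label{eq:borell}
\tfrac12\bigl(\eta u+(1-\eta)v\bigr)^{-\theta}+\tfrac12\bigl((1-\eta)u+\eta v\bigr)^{-\theta}\le\Bigl(\frac{u^s+v^s}2\Bigr)^{-\theta/s}.
\end{equation}
For the rest of this appendix, $\eta$ and $\beta$ are as in Theorem \ref{th:uniform}, and
\[
\theta=2\eta,\qquad r=\log_2(1/\beta)\ge1,\qquad
\nu^*=\beta(\delta_0+\delta_1)+(\tfrac12-\beta)(\delta_\eta+\delta_{1-\eta}).
\]
Thus $R=r+\theta$.

\begin{lemma}\label{lem:four}
For all $u,v>0$,
\[
\int\bigl(tu+(1-t)v\bigr)^{-\theta}d\nu^*(t)\le\Bigl(\frac{u^{-\theta/r}+v^{-\theta/r}}2\Bigr)^r .
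\]
\end{lemma}
\begin{proof}
By homogeneity and symmetry, take $u=e^{-y/\theta}$ and $v=e^{y/\theta}$ with $y\ge0$. The right side is then $\cosh^r(y/r)$. We may use \eqref{eq:borell} with $s=\theta$, because $(1-\theta)^2\le(1-\theta)/(1+\theta)$. The left side is therefore at most
\[
2\beta\cosh y+\frac{1-2\beta}{\cosh y}=\bigl(1-(1-2\beta)z\bigr)\cosh y,\qquad z\coloneqq\tanh^2y .
\]
Regard $\psi=\cosh^r(y/r)/\cosh y$ as a function of $z\in[0,1)$. We must show that $\psi\ge1-(1-2\beta)z$. Now $\psi=1$ at $z=0$, and $\psi\to2^{1-r}=2\beta$ as $z\to1$. So it suffices to prove that $\psi$ is concave in $z$. We have
\[
\frac{d\psi}{dy}=-\frac{\cosh^{r-1}(y/r)\,\sinh(y-y/r)}{\cosh^2y},\qquad\frac{dz}{dy}=\frac{2\tanh y}{\cosh^2y},
\]
and hence
\[
-\frac{d\psi}{dz}=\frac12\cosh^{r-1}(y/r)\cdot\frac{\sinh((1-1/r)y)}{y}\cdot y\coth y .
\]
Since $r\ge1$, the three factors are nonnegative and nondecreasing in $y>0$. This proves concavity.
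\end{proof}

The next lemma reduces a general law to $\nu^*$.

\begin{lemma}\label{lem:convex}
Let $\nu$ be a law on $[0,1]$ with mean $\frac12+b$ such that
\begin{equation}\label{eq:hinge}
\int(\eta-t)_+\,d\nu\le\beta\eta,\qquad\int(t-1+\eta)_+\,d\nu\le\beta\eta .
\end{equation}
Define the possibly signed measure $\nu_b^*=\nu^*+\frac b{1-2\eta}(\delta_{1-\eta}-\delta_\eta)$. Then $\int\phi\,d\nu\le\int\phi\,d\nu_b^*$ for every continuous convex $\phi$ on $[0,1]$.
\end{lemma}
\begin{proof}
Let $\tilde\phi\ge\phi$ be the piecewise linear interpolant of $\phi$ at $0,\eta,1-\eta,1$. It is an affine function plus a nonnegative combination of $(\eta-t)_+$ and $(t-1+\eta)_+$. The measures $\nu$ and $\nu_b^*$ have the same mass and the same mean, and $\nu_b^*$ satisfies \eqref{eq:hinge} with equalities. Therefore
\[
\int\phi\,d\nu\le\int\tilde\phi\,d\nu\le\int\tilde\phi\,d\nu_b^*=\int\phi\,d\nu_b^*.\qedhere
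\]
\end{proof}

\subsection{End of the proof}
(a) For $\nu=\nu_i$, both integrals in \eqref{eq:hinge} are at most $\eta D(\eta)$. They are also at most $\eta/2$, because $(\eta-t)_+\le\eta(1-t)$, $(t-1+\eta)_+\le\eta t$ and $b_i=0$. So \eqref{eq:hinge} holds. The function $t\mapsto(tu+(1-t)v)^{-\theta}$ is convex, and Lemmas \ref{lem:convex} and \ref{lem:four} give \eqref{eq:two} with $K_i=1$ and $s=-\theta/r\ge-\theta$.

Let $f$ be a rule and $\tau>0$. Apply Lemma \ref{lem:tensor} to $g=\tau+\one_{\{f=-1\}}$. Since $\bU(f=-1)=1/2$ and $2^{-r}=\beta$,
\begin{equation}\label{eq:moment}
\int(\tau+e_f)^{-\theta}d\mu\le\Bigl(\frac{\tau^{-\theta/r}+(1+\tau)^{-\theta/r}}2\Bigr)^r\le\beta\tau^{-\theta}\bigl(1+\tau^{\theta/r}\bigr)^r .
\end{equation}
By Markov's inequality,
\[
\mu(e_f\le\ep)\le\beta\,(1+\ep/\tau)^\theta\bigl(1+\tau^{\theta/r}\bigr)^r .
\]
For $\tau=\ep^{r/R}$ we have $\ep/\tau=\tau^{\theta/r}=\ep^{\theta/R}$, which proves \eqref{eq:main}.

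Letting $\ep\to0$ gives $\Psi_\mu(0+)\le\beta$ for every admissible $\beta$, and hence $\Psi_\mu(0+)\le D(\eta)$. Now let $\eta\to0$. For the product prior, equality follows from $\Psi_\mu\ge D$.

(b) Condition \eqref{eq:hinge} holds because $D(\eta)\le\beta$. Since $\eta,\beta\le1/4$, the signed density $w_i=d\nu^*_{b_i}/d\nu^*$ satisfies
\[
\int w_i^2\,d\nu^*=1+\frac{2b_i^2}{(1-2\eta)^2(\frac12-\beta)}\le1+32b_i^2 .
\]
Lemma \ref{lem:convex}, the Cauchy--Schwarz inequality and Lemma \ref{lem:four} give
\[
\int\bigl(tu+(1-t)v\bigr)^{-\theta/2}d\nu_i\le\int\bigl(tu+(1-t)v\bigr)^{-\theta/2}w_i\,d\nu^*\le e^{16b_i^2}\Bigl(\frac{u^{-\theta/r}+v^{-\theta/r}}2\Bigr)^{r/2}.
\]
This is \eqref{eq:two} with $\theta/2$ in place of $\theta$ and with $s=-\theta/r$. As $r\ge2$, we have $s\ge-\theta/2$. Lemma \ref{lem:tensor} thus bounds $\int(\tau+e_f)^{-\theta/2}d\mu$ by $\exp(16\sum b_i^2)$ times the square root of the right side of \eqref{eq:moment}. Markov's inequality with $\tau=\ep^{r/R}$ gives the stated bound.

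If $D(0+)=0$, every $\beta\in(0,\frac14]$ is admissible for some $\eta$. So $\Psi_\mu(0+)\le\exp(16\sum b_i^2)\beta^{1/2}$ for all such $\beta$, and the last assertion follows. \qed

\section{Proof of Theorem \ref{th:exponent}}\label{ap:exponent}
For $\theta>0$ put $G_\theta(a)=-\theta^{-1}\log M(\theta,a)$. This function is continuous in $a$, and it has three further properties.
\begin{enumerate}[(i)]
\item For $a\ne0$ it is strictly decreasing in $\theta$. This is the power mean inequality, as $\nu$ is not a point mass.
\item $G_\theta(a)=\frac12\rho^2(\kappa_0-\theta)a^2+O(|a|^3)$ as $a\to0$, by \eqref{eq:taylor}.
\item If $\theta<\kdic$, then $G_\theta(a)\ge|a|-C_\theta$ for a constant $C_\theta$, because $te^{-a}+(1-t)e^a\ge t(1-t)e^{|a|}$.
\end{enumerate}

(a) Let $0<\theta<\kappa$. There is $\theta'>\theta$ with $G_{\theta'}\ge0$, so (i) gives $G_\theta(a)>0$ for $a\neq0$. Also $\theta<\kmaj\le\kappa_0$. By (ii), (iii) and continuity, there is $c\in(0,1)$ such that
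\[
G_\theta(a)\ge c\min\{a^2,|a|\}\qquad\text{for all }a\in\bR.
\]
Choose $s\in(0,c]$ so small that $s^{-1}\log\bigl(2/(1+e^{-2c})\bigr)\ge C_\theta$. If $s|a|\le c$, then
\[
\frac1s\log\cosh(sa)\le\frac{sa^2}2\le c\min\{a^2,|a|\}\le G_\theta(a).
\]
If $s|a|>c$, then
\[
\frac1s\log\cosh(sa)=|a|-\frac1s\log\frac2{1+e^{-2s|a|}}\le|a|-C_\theta\le G_\theta(a).
\]
Thus $M(\theta,a)\le\cosh(sa)^{-\theta/s}$ for all $a$. By homogeneity, this is \eqref{eq:two} with $K_i=1$ and $s>0$. Lemma \ref{lem:tensor}, applied to $g=\tau+\one_{\{f=-1\}}$, gives $\int(\tau+e_f)^{-\theta}d\mu\le2^{\theta/s}$ for every rule. Using Markov's inequality and letting $\tau\to0$, we obtain $\Psi_\mu(\ep)\le2^{\theta/s}\ep^\theta$.

(b) Let $\Psi'\le\Psi_\mu$ be the supremum over the rules $\pm\Maj_n$. By (a), or trivially if $\kappa=0$, the lower limits for $\Psi_\mu$ and $\Psi'$ are both at least $\kappa$. It remains to prove
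\begin{equation}\label{eq:lower}
\liminf_{\ep\to0}\frac{\log\Psi'(\ep)}{\log\ep}\le\kdic,\qquad\limsup_{\ep\to0}\frac{\log\Psi'(\ep)}{\log\ep}\le\kmaj .
\end{equation}
Taking $n=1$ gives $\Psi'\ge D$. If $D(\ep)\le\ep^{\theta'}$ for all small $\ep$, then $\int(t(1-t))^{-\theta}d\nu<\infty$ for every $\theta\in(0,\theta')$, so $\theta'\le\kdic$. This proves the first inequality.

For the second, let $\theta>\kmaj$ and choose $a$ with $\Lambda\coloneqq\log M(\theta,a)>0$. Necessarily $a\neq0$. Let $f=\sign(a)\Maj_n$. Since $\one_{\{f=-1\}}\le e^{-a(x_1+\dots+x_n)}$,
\[
e_f(p)\le e^{-(Z_1+\dots+Z_n)},\qquad Z_i\coloneqq-\log\bigl(p_ie^{-a}+(1-p_i)e^a\bigr).
\]
The $Z_i$ are bounded and i.i.d. We use Cram\'er's change of measure, multiplying the law of each $Z_i$ by $e^{\theta Z_i-\Lambda}$. The new mean is $z=\partial_\theta\log M(\theta,a)$, and $z\ge\Lambda/\theta$ because $\log M(\cdot,a)$ is convex and vanishes at $0$. Put $\zeta=\Lambda/(4\theta)<z$. For large $n$, the event $|\sum_{i\le n}Z_i-nz|\le n\zeta$ has probability at least $1/2$ under the new measure. Hence
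\[
\mu\bigl(e_f\le e^{-n(z-\zeta)}\bigr)\ge\tfrac12e^{n\Lambda-\theta n(z+\zeta)}=\tfrac12e^{n\Lambda/2}e^{-\theta n(z-\zeta)} .
\]
Take the least odd $n$ with $n(z-\zeta)\ge\log(1/\ep)$. For all small $\ep$ we get
\[
\Psi'(\ep)\ge\tfrac12e^{n\Lambda/2-2\theta z}\ep^\theta\ge\ep^\theta .
\]
Letting $\theta\downarrow\kmaj$ completes the proof of \eqref{eq:lower}.

(c) Suppose $\kdic>0$; the other implication is immediate. Then $\nu(\{0,1\})=0$, and so $\kappa_0>0$. Fix $0<\theta_0<\min\{\kdic,\kappa_0\}$. By (ii) and (iii), $G_{\theta_0}\ge0$ outside a compact set $K\not\ni0$. By (i), the same holds for $G_\theta$ when $\theta\le\theta_0$. For $a\in K$, as $\theta\downarrow0$,
\[
G_\theta(a)\uparrow\int\log\bigl(te^{-a}+(1-t)e^a\bigr)d\nu>\int(1-2t)a\,d\nu=0,
\]
where the inequality is the strict concavity of the logarithm. The convergence is uniform on $K$ by Dini's theorem. So $G_\theta\ge0$ on $\bR$ for some $\theta>0$, that is, $\kmaj>0$. \qed

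\section{Proof of Theorem \ref{th:small}}\label{ap:small}
Let $N=(N_i)$ be independent standard Gaussian variables. We use two published results.
\begin{itemize}
\item \emph{Invariance principle} \cite[Theorem 2.1]{MOO10}. Let $\xi=(\xi_i)$ be i.i.d.\ and bounded, with mean $0$ and variance $1$. Let $Q_k(y)=\sum_{S\neq\emptyset}c_{k,S}\prod_{i\in S}y_i$ be polynomials of bounded degree with $\sum_Sc_{k,S}^2=1$ and $\max_i\sum_{S\ni i}c_{k,S}^2\to0$. Then $\sup_t|\bP(Q_k(\xi)\le t)-\bP(Q_k(N)\le t)|\to0$.
\item \emph{Gaussian isoperimetry} (Sudakov--Tsirelson, Borell \cite{Bor75}). If $\phi:\bR^n\to\bR$ is $L$-Lipschitz and $\bP(\phi(N)\le0)\ge1/2$, then $\bP(\phi(N)\ge u)\le\Phi(-u/L)$ for $u>0$.
\end{itemize}
Let $F_k(y)=\sum_S\hat f_k(S)\prod_{i\in S}y_i$, $Y_i=2p_i-1$ and $\mu_0=\prod_i\nu$. The polynomial $F_k$ is odd, it satisfies $|F_k|\le1$ on $[-1,1]^\bN$, and
\[
F_k(Y)=1-2e_{f_k}(p).
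\]

\emph{Step 1: reduction to $\mu_0$.} Fix $m$, and let $F_k^m$ be $F_k$ with the first $m$ variables set to zero. By \eqref{eq:inf},
\[
\int|F_k(Y)-F_k^m(Y)|^2d\mu_0\le\sum_{i\le m}\Inf_i(f_k)\to0 .
\]
Under $\mu_0$, the variable $F_k^m(Y)$ is independent of $p_1,\dots,p_m$. So for bounded Lipschitz $\psi$, the covariance of $\psi(F_k(Y))$ with any bounded function of $p_1,\dots,p_m$ tends to zero. Approximating $d\mu/d\mu_0$ in $L^1(\mu_0)$ by such functions gives
\begin{equation}\label{eq:transfer}
\int\psi(F_k(Y))\,d\mu-\int\psi(F_k(Y))\,d\mu_0\to0 .
\end{equation}

\emph{Step 2: passage to Gaussian space.} This step follows \cite{MOO10}. For $0<\gamma<1$, $\xi$ as above and Lipschitz $\psi$, we claim that
\begin{equation}\label{eq:inv}
\bE\psi(F_k(\gamma\xi))-\bE\psi(F_k(\gamma N))\to0 .
\end{equation}
Discarding the terms of degree above $d$ changes both variables by at most $\gamma^d$ in $L^2$, so it suffices to treat the truncated polynomials. They have mean zero and variance at most one. Along a subsequence on which the variance tends to zero, the claim is clear. Along one on which it stays away from zero, we normalize and apply the invariance principle. The difference of the two distribution functions then tends to zero. It is bounded by $\min\{1,t^{-2}\}$, so integration against $\psi'$ proves the claim.

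Fix $\gamma\in(\rho,1)$, and let $g_k(y)$ be the point of $[-1,1]$ nearest to $F_k(\gamma y)$. The function $g_k$ is odd. By \eqref{eq:inv} with fair signs $\xi_i$ and $\psi(t)=(|t|-1)_+$,
\[
\bE|F_k(\gamma N)-g_k(N)|\to0.
\]
Put $\sigma=\rho/\gamma$ and
\[
w_k(y)\coloneqq\bE\,\frac{1+g_k\bigl(\sigma y+\sqrt{1-\sigma^2}\,N\bigr)}2 .
\]
By multilinearity, $\bE F_k\bigl(\gamma(\sigma y+\sqrt{1-\sigma^2}N)\bigr)=F_k(\rho y)$. Jensen's inequality therefore gives $\bE|F_k(\rho N)-(2w_k(N)-1)|\to0$. We now apply \eqref{eq:inv} with $\rho$ in place of $\gamma$ and with $\xi=Y/\rho$ under $\mu_0$. Together with \eqref{eq:transfer}, this yields for bounded Lipschitz $\psi$
\begin{equation}\label{eq:gauss}
\int\psi(F_k(Y))\,d\mu-\bE\psi(2w_k(N)-1)\to0 .
\end{equation}

\emph{Step 3: the Gaussian bound.} Since $g_k$ is odd and continuous, $0<w_k<1$ and $w_k(-y)=1-w_k(y)$. Put $L=\sigma/\sqrt{1-\sigma^2}$. The function $\Phi^{-1}\circ w_k$ is $L$-Lipschitz. This is an estimate of Bakry and Ledoux \cite{BL96}, and we include its short proof. Fix $y$ and a unit vector $v$. Let $V\in[0,1]$ be the random variable inside the expectation defining $w_k(y)$, and let $c=-\Phi^{-1}(w_k(y))$, so that $\bE V=\Phi(-c)$. Differentiating the Gaussian kernel gives
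\[
\partial_vw_k(y)=L\,\bE[V\langle N,v\rangle]\le L\bigl(\bE(\langle N,v\rangle-c)_++c\,\Phi(-c)\bigr)=L\,\Phi'(c).
\]
Since $\Phi'(c)=\Phi'(\Phi^{-1}(w_k(y)))$, the chain rule gives the Lipschitz bound.

The function $\Phi^{-1}\circ w_k$ is also odd, so Gaussian isoperimetry applies. For $\ep<\ep'<1/2$ it gives
\[
\bP\bigl(w_k(N)\ge1-\ep'\bigr)\le\Phi\bigl(\Phi^{-1}(\ep')/L\bigr).
\]
Choose a Lipschitz $\psi$ between the indicators of $[1-2\ep,\infty)$ and $[1-2\ep',\infty)$. By \eqref{eq:gauss},
\[
\limsup_k\mu(e_{f_k}\le\ep)\le\Phi\bigl(\Phi^{-1}(\ep')/L\bigr).
\]
As $\gamma\uparrow1$ we have $1/L\to\sqrt{\kappa_0}$. Letting also $\ep'\downarrow\ep$ proves \eqref{eq:small}.

\emph{Step 4: majority.} Under $\mu_0$ we have $\frac1n\sum_{i\le n}(1-Y_i^2)\to1-\rho^2>0$ almost surely. The Berry--Esseen theorem, applied under $\bP_p$, then gives
\[
e_{\Maj_n}(p)=\Phi\Biggl(-\frac{\sum_{i\le n}Y_i}{\sqrt{\sum_{i\le n}(1-Y_i^2)}}\Biggr)+o(1)\qquad\mu_0\text{-a.s.}
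\]
By the central limit theorem, this converges in law to $\Phi(N_1/\sqrt{\kappa_0})$ under $\mu_0$, and by \eqref{eq:transfer} also under $\mu$. The limit law is continuous, and it gives $[0,\ep]$ the mass $\Phi(\sqrt{\kappa_0}\,\Phi^{-1}(\ep))$. \qed

\end{document}
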